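# Limits of the Public Loss as a Mirror Map: A Tight First-Order Lower Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the loss on $m$ in-distribution public examples can speed up differentially private (DP) training. We consider algorithms that, like public data-assisted mirror descent, evaluate the public loss and its gradient many times, evaluate private gradients at $T$ points, and keep their query points DP.

For Lipschitz convex losses, we show that every such algorithm has worst-case excess population risk $\Omega(1/\sqrt{m+T})$. The bound needs $\delta$ to be small compared to the inverse private sample size. It also needs the dimension to exceed a polynomial in $m$ and the number of evaluations, times a factor linear in $\varepsilon$ and logarithmic in the private sample size. Given enough private data and public evaluations, the better of public pre-training and DP-SGD matches the bound.

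If the public data is split into $K$ equal folds, each with its own mirror map, the risk is still $\Omega\big(1/(K^2\sqrt{m+2^KT})\big)$ once the dimension is also polynomial in $2^K$. The proof builds a convex loss that reads from the current model which public examples were used to reach it, and then gives the private examples gradients that those public examples cannot predict.

## 1 Introduction

Amid et al. [1] proposed PDA-DPMD, a form of mirror descent in which noisy private gradients supply the steps and the public empirical loss $\Psi$ supplies the geometry. The method needs only a gradient oracle for $\Psi$ and applies to any loss. Their experiments show gains over a baseline that uses the public data only for pre-training, and their utility theorem covers linear regression. We ask whether a gain over this baseline can be proved for general Lipschitz convex losses, for any method with the same access to the data.

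**Risk and Rounds:** With unlimited access to both datasets, the optimal worst-case risk for this class is essentially attained by discarding the private data or by treating all data as private [2, 3]. Those results leave open a saving in the number $T$ of private gradient rounds, which is a main cost in federated training. Without public data, $T$ rounds give risk $\Theta(1/\sqrt T)$ in high dimension [4]. Menart and Nikolov [5] prove further oracle lower bounds under privacy, also without public data.

**Why a Saving Is Plausible:** A sampled loss is a well-known preconditioner in distributed optimization [6, 7]. For ridge regression with parameter $\lambda$, it reduces the condition number from $1/\lambda$ to $\widetilde O(1+1/(\lambda m))$ [7]. For any Lipschitz loss, $\nabla\Psi$ is within $O(1/\sqrt m)$ of the population gradient at each fixed point, in expectation. If this held at all points, risk $O(1/\sqrt{mT})$ would be attainable (Proposition 5.2).

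Existing lower bounds do not exclude that rate. Those of Arjevani and Shamir [8] use functions whose gradients are uniformly close, and they point out that their constructions do not arise from random sampling. Amir, Carmon, Koren and Livni [9] bound the number of full-batch gradients needed to learn from one dataset. We allow far more public gradients than that, and we allow fresh gradients from a second dataset.

**Sources of the Technique:** We use Nemirovski–Yudin chains with random hidden directions [4, 10]. Losses with a component that every sampled example misses come from [11, 12], and iterates that encode the sample appear in [13, 14]. Detecting the examples behind an estimate is the idea of fingerprinting and score attacks [15, 16], which also underlies hardness results in adaptive data analysis [17]. We use DP to keep the private examples undetected, as in [18]. Our task is to force detection against every algorithm, using one fixed convex loss whose exact gradients do not expose the detector.

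### 1.1 Problem Formulation

Let $\mathcal C$ be the unit ball of $\mathbb R^p$. Each example $d$ defines a differentiable convex loss $\ell(\cdot;d)$ that is $1$-Lipschitz on $\mathcal C$. The excess risk of $\theta$ is $\mathcal L(\theta)-\min_{\mathcal C}\mathcal L$, where $\mathcal L(\theta)=\mathbb E_d\,\ell(\theta;d)$.

There are $m$ public and $n$ private examples, all i.i.d. The public examples are divided in advance into $K$ folds of size $b=m/K$, with average losses $\Psi_1,\dots,\Psi_K$. An algorithm learns about the losses through two kinds of calls at points $\theta\in\mathcal C$:

- A *public call* returns the exact value and gradient of each $\Psi_k$ at $\theta$.
- A *private call* returns the exact value and gradient at $\theta$ of every individual private loss.

**Definition 1.1.** Let $1\le T\le Q$. A *$(K,T,Q)$-algorithm* makes at most $Q$ adaptive calls, at most $T$ of them private, and outputs a point of $\mathcal C$. It may be randomized and computationally unbounded. For every fixed public dataset, its sequence of query points must be $(\varepsilon,\delta)$-DP in the private dataset.

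The case $K=1$ includes PDA-DPMD when pre-training and mirror steps are computed by a first-order method. It also includes accelerated variants and the first-order approximation of [1] with full public gradients. Any clipping, preconditioning or aggregation of the private gradients is allowed.

### 1.2 Our Contributions

**A Tight Bound for One Mirror Map:** For $K=1$, $\delta\le1/(100n)$ and $p\ge\mathrm{poly}(m,Q)(\varepsilon+\log 2n)$, we prove risk $\Omega(1/\sqrt{m+T})$ (Theorem 4.1). Thus any target $\beta$ below a small constant times $1/\sqrt m$ requires $\Omega(1/\beta^2)$ private rounds, as it does with no public data. Proposition 5.1 gives a matching upper bound when $n$ and $Q$ are large enough.

**Several Mirror Maps:** A natural remedy is to choose the model with one fold and take the mirror step with another. The same theorem shows that a constant number of folds changes the optimal risk by only a constant factor. With $K=o(\log m)$ folds, beating $1/\sqrt m$ by a polynomial factor still takes $\Omega(m)$ private rounds.

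**Scope:** The polynomial in the dimension requirement has large degree, and we have not optimized it. The hard losses are infinitely differentiable and strongly convex, so $\Psi$ is a valid mirror map, but we do not bound their smoothness by a constant. The theorem does not cover per-example or freely minibatched public gradients, or an oracle for exact mirror steps. The optimal rate with such access remains open.

### 1.3 Organization

Section 2 collects background, Section 3 describes the hard loss, and Section 4 proves the lower bound. Section 5 gives upper bounds for comparison.

## 2 Background

**Differential Privacy:** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ in one record. Our lower bound works unchanged for add/remove neighbors.

**Gaussian Vectors:** A vector has *scale* $\lambda$ if its law is $\mathcal N(0,\lambda^2I/p)$. If such a vector $v$ is independent of $\theta\in\mathcal C$, then
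$$\Pr[|\langle v,\theta\rangle|>\eta]\le2e^{-p\eta^2/(2\lambda^2)}.\tag{1}$$
Take $V$ independent vectors $v$ with scales $\lambda_v$, and let $\xi\in(0,1)$. With probability at least $1-2V^2e^{-\Omega(p\xi^2)}$, the Gram matrix of the vectors $v/\lambda_v$ is entrywise within $\xi$ of the identity. In that case, for all coefficients $\beta$,
$$\Big\|\sum_v\beta_v\,v/\lambda_v\Big\|^2\le\|\beta\|_2^2+\xi\|\beta\|_1^2.\tag{2}$$

**Score Vectors:** A *shift* assigns a number $e(v)$ to each of these vectors. It *fixes* the combination $\sum_v\beta_vv$ if $\sum_v\beta_ve(v)=0$. Its *score* is
$$Z=\sum_v e(v)\,v/\lambda_v^2.$$
The score is uncorrelated with every combination that the shift fixes. By joint Gaussianity, it is independent of all of them together.

## 3 Description of the Hard Loss

The loss has stages $0,\dots,K$, and a good model must correlate with the short *center* vector of every stage. Private gradients show a center only after a long *leaf* vector has been added to it. A public fold can help remove the leaf, but doing so leaves the fold's *watermark* in the model. The next stage detects the watermark and uses leaves that this fold does not contain. At stage $K$, no usable fold remains.

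Three more devices close indirect routes. *Tags* keep the record of a used fold when information passes through a private gradient. *Masks* hide the gradients of the detectors. Finally, each example is an average of many *parts*, so that probing a fold's loss does not separate its examples.

**Parameters:** Let $h$ range over $\{1,2\}$, and set
$$A=m+2^KT,\qquad \alpha=\frac1{100(K+1)^2\sqrt A},\qquad \rho=\alpha\sqrt{K+1},\qquad \Delta_1=\frac{\alpha}{10(K+1)}=10\rho^2\sqrt A,$$
$$X=3(K+1)4^KQ^2,\qquad \Gamma=8m2^KQX,\qquad \sigma_h=\frac{\tau_h^2}{100m},$$
$$\tau_1=\frac1{4\Gamma},\qquad \Delta_2=\frac{\sigma_1}{2Q},\qquad \tau_2=\frac{\Delta_2}{12\Gamma},\qquad \eta=\frac{\sigma_2}{20Q},$$
$$M=\Big\lceil\frac{400KQX}{\eta^2}\Big\rceil,\qquad \xi=\frac{\eta^2}{2M},\qquad N=\Big\lceil\frac{200e^\varepsilon(n+m)mQM}{\eta^2}\Big\rceil.$$
These choices give $\sigma_1\le\Delta_1/100$, $\eta\le\Delta_2/100$, $K\tau_h\le1/100$ and $\eta A\le1$.

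An example is a uniformly random *type* $i\in[N]$, with parts $(i,a)$ for $a\in[M]$. A *state* is a subset of $[N]$ whose size lies in $\{0,b,\dots,Kb\}$. Stage $0$ uses only the state $\emptyset$. Stage $k\ge1$ uses all states of size at least $kb$.

**Vectors:** Draw the following independently.

- For each stage $k$, a center $c_k$ of scale $\rho$. Its state is $\emptyset$.
- For each state $R$ of stage $k$ and each $j\in[Q]$, a leaf $g_{kRj}$ of scale $1$. Its state is $R$.
- Under each leaf $g_{kRj}$, for each state $R'\supsetneq R$ and each $s\in[Q]$, a tag $w=w_{kRjR's}$. Its state is $R'$. It is a sum $w^{(1)}+w^{(2)}$ of two independent halves of scale $1$.
- For each center, leaf or tag $x$, each part $(i,a)$ and each level $h$, a watermark $\omega^{(h)}_{x,i,a}$ of scale $\sqrt M$.

Part $(i,a)$ holds the copy $x^{i,a}=x+\omega^{(1)}_{x,i,a}+\omega^{(2)}_{x,i,a}$. Write $\omega^{(h)}_{x,i}$ for the average watermark over $a$, and $\omega^{(h)}_{x,B}$ for the further average over $i\in B$. Let $\mathcal X_{kR}$ consist of the leaves $g_{kRj}$ and the tags under them, and let $\mathcal X_k=\bigcup_R\mathcal X_{kR}$.

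**Detectors:** A level-$h$ detector consists of a vector $d$, a state $R_d$ called its *label*, and a cost. Let $\varphi(u)=u-u^2/(4K)$. There are two kinds of detector, each with both signs.

- A leaf or tag $x$ with state $R$ has, for each state $R'\supsetneq R$, the detectors $d=\pm\frac1b\sum_{i\in R'\setminus R}\omega^{(h)}_{x,i}$. Their label is $R'$ and their cost is $\varphi(|R'\setminus R|/b)$.
- A tag $w$ also has the detectors $d=\pm w^{(h)}$. Their label is the state of $w$ and their cost is $1$.

All costs are at least $3/4$. Each detector gets its own independent masks $r_{d,1},\dots,r_{d,Q}$ of scale $1$, and we put
$$D_d(\theta)=\max_{s\in[Q]}\big(\langle\tau_hd+r_{d,s},\theta\rangle-4\eta s\big)-\tau_h^2\,\mathrm{cost}(d).$$
For a set $\mathcal X$ of leaves and tags and a function $P$ on labels, define the *switch*
$$\mathrm{Sw}_h(\mathcal X,P)=\max\Big\{0,\ \max_R\big(P(R)-\tau_h^2/2\big),\ \max_d\big(D_d+P(R_d)\big)\Big\}.$$
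Here $d$ ranges over the level-$h$ detectors of vectors in $\mathcal X$, and $R$ ranges over their labels. Empty maxima are omitted. We call the three kinds of option *off*, *idle* and *triggered*.

**The Loss:** Fix a part $(i,a)$ and write $y(x)=\langle x^{i,a},\theta\rangle$. Define
$$\mathrm{Tag}_{kRj}(R')=\mathbf 1[i\notin R']\cdot\max_{s\in[Q]}\big(y(w_{kRjR's})-10\eta s\big),$$
$$\mathrm{Gate}_k(R)=\mathbf 1[i\notin R]\cdot\max_{j\in[Q]}\Big(y(g_{kRj})-j\Delta_2+\mathrm{Sw}_2(\mathcal X_{kR},\mathrm{Tag}_{kRj})\Big),$$
$$f_{i,a}(\theta)=\max\Big\{y(c_0)+\mathrm{Gate}_0(\emptyset),\ \max_{1\le k\le K}\Big(y(c_k)-k\Delta_1+\mathrm{Sw}_1(\mathcal X_{k-1}\cup\mathcal X_k,\mathrm{Gate}_k)\Big)\Big\}.$$
Every label in the last switch has size at least $kb$, so $\mathrm{Gate}_k$ is defined on it. Choosing an option in each nested maximum gives an affine *piece*, and $f_{i,a}$ is the maximum of its pieces.

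Let $f_i=\frac1M\sum_af_{i,a}$. Let $\psi$ be a $C^\infty$ symmetric density supported on the ball of radius $\eta/(30\sqrt M)$. The loss is
$$\ell(\theta;i)=\frac1{16}\Big((f_i*\psi)(\theta)+\frac\alpha2\|\theta\|^2\Big).$$
It is $C^\infty$ and strongly convex.

The centers, leaves, tag halves, watermarks and masks are the *basic vectors*. Their number $V$ satisfies $\log V=O(m\log N)$. Let $\mathcal E$ be the event that their normalized Gram matrix is entrywise within $\xi$ of the identity.

## 4 The Lower Bound

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds whenever $\delta\le1/(100n)$ and
$$p\ge(2^KmQ)^C(\varepsilon+\log 2n).$$
For every $(K,T,Q)$-algorithm, there is a distribution over $C^\infty$, strongly convex losses that are $1$-Lipschitz on $\mathcal C$, for which the output $\hat\theta$ satisfies
$$\mathcal L(\hat\theta)-\min_{\mathcal C}\mathcal L\ \ge\ \frac{1}{6400\,(K+1)^2\sqrt{m+2^KT}}$$
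with probability at least $0.9$ over the data and the algorithm.

The required dimension grows only logarithmically with $n$. We may therefore take $n$ polynomially large, so that the optimal private risk $\widetilde O(1/\sqrt n+\sqrt p/(\varepsilon n))$ is far below this bound. The theorem is thus not a consequence of the statistical lower bounds in [2, 3].

We begin the proof by showing that a good model must correlate with the last center.

**Lemma 4.2.** On $\mathcal E$, every loss is $1$-Lipschitz on $\mathcal C$. Every $\theta\in\mathcal C$ with $|\langle c_K,\theta\rangle|\le0.3\Delta_1$ has excess risk at least $\alpha/64$.

*Proof.* The slope of a piece of $f_{i,a}$ is a sum of at most six basic vectors of scale at most $1$, six watermarks of part $(i,a)$, and two vectors $\tau_hd$. By (2), a sum of at most $M$ distinct watermarks has norm at most $1.1M$. Hence $\|d\|\le1.1K$, every piece has slope at most $14\sqrt M$, and $f_i$ is $14$-Lipschitz. This proves the first claim.

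Let $\theta^\circ=-\sum_kc_k/(2\rho\sqrt{K+1})$. Then $\|\theta^\circ\|^2\le0.26$ and $\langle c_k,\theta^\circ\rangle\le-\alpha/2+\eta$. Every other basic vector has inner product at most $\eta$ with $\theta^\circ$ in absolute value. So at $\theta^\circ$ every $\mathrm{Tag}$, $D_d$ and $\mathrm{Gate}$ is nonpositive and every switch is zero. Smoothing adds at most $\eta$, which gives $16\mathcal L(\theta^\circ)\le-0.37\alpha+4\eta$.

On the other hand, $f_{i,a}\ge y(c_K)-K\Delta_1$ everywhere, and smoothing does not decrease a convex function. By (2), $\|\omega^{(h)}_{c_K,[N]}\|^2\le1/N+M\xi\le\eta^2$. Thus
$$16\mathcal L(\theta)\ge-(K+0.3)\Delta_1-2\eta\ge-0.1\alpha.$$
The two bounds differ by at least $\alpha/4$. ∎

**An Ideal Run:** Fix the sampled types. Assume that the public types are distinct and that none of them is a private type. We identify each fold with its set of types.

A state is *real* if it is a union of folds, possibly empty. A center, leaf or tag is real if all states in its index are real. There are at most $X$ real vectors. A detector is real if it belongs to a real vector and has a real label.

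The *age* of a center is $0$, that of $g_{kRj}$ is $j$, and that of $w_{kRjR's}$ is $\max(j,s)$. The following combinations, called *items*, will determine everything the algorithm sees.

| | Item | Age |
|---|---|---|
| I1 | $x^{i,a}$, for real $x$ and public $i$ outside the state of $x$ | $\mathrm{age}(x)$ |
| I2 | $\tau_hd+r_{d,s}$, for a real detector $d$ of $x$ | $\max(\mathrm{age}(x),s)$ |
| I3 | $c_k+g+w$, for a real tag $w$ under a leaf $g$ of stage $k$ | $\mathrm{age}(w)$ |
| I4 | $c_k+g_{kRj}$, for real $R$ and $j\le T$ | $j$ |
| I5 | each watermark of a private type | $0$ |

At the $q$-th call, a piece is *admissible* if:

- its states are real and its indices $j,s$ are at most $q$;
- its detectors are real and belong to vectors of age less than $q$; and
- when this is the $t$-th private call, it contains either a tag or a leaf with $j\le t$.

The *ideal run* answers each call after replacing every relevant $f_{i,a}$ by the maximum of its admissible pieces. If the algorithm is undefined on some answer, we extend it arbitrarily within its call budgets.

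The ideal answer to call $q$ is a function of items of age at most $q$. Moreover, the item $c_k+g_{kRj}$ is not used before the answer to the $j$-th private call.

We next define two families of shifts. In both, "the watermarks of $x$" means those of public types outside the state of $x$, and unmentioned vectors get shift $0$.

- **For a real leaf $g$.** Shift $g$ by $1$ and its level-2 watermarks by $-1$. For each real tag $w$ under $g$, shift $w^{(2)}$ by $-1$ and the level-2 watermarks of $w$ by $1$.
- **For a center $c_k$.** Shift $c_k$ by $1$ and its level-1 watermarks by $-1$. Shift each real leaf $g_{kRj}$ with $j\le T$ by $-1$, and its level-1 watermarks by $1$. For each real tag $w$ under a leaf $g_{kRj}$ with $j>T$, shift $w^{(1)}$ by $-1$ and the level-1 watermarks of $w$ by $1$.

In both cases, each real detector $d$ is thereby shifted by some $e(d)$ with $|e(d)|\le K$. We shift its masks by $-\tau_he(d)$.

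The center shift fixes every item. The leaf shift fixes every item except $c_k+g$. Denote the scores by $Z_{c_k}$ and $Z_g$. Their squared scales are at most $\rho^{-2}+(m+1)X+1\le M$.

We call the $q$-th query $\theta$ *good* if the following hold.

- **(a)** $|\langle v,\theta\rangle|\le\eta$ for every watermark $v$ of a non-public type, and for every basic vector $v$ that occurs in no item of age less than $q$.
- **(b)** $|\langle\omega^{(h)}_{x,i}-\omega^{(h)}_{x,B},\theta\rangle|\le\eta$ for every real $x$, level $h$, fold $B$ and $i\in B$.
- **(c)** $|\langle Z_{c_k},\theta\rangle|\le\eta$ for every $k$. Also $|\langle Z_g,\theta\rangle|\le\eta$ for every real leaf whose index $j$ exceeds the number of earlier private calls.

The *signal* $z_h(\mathcal X)$ at $\theta$ is the largest of the numbers $|\langle\omega^{(h)}_{x,B},\theta\rangle|$ and $|\langle w^{(h)},\theta\rangle|$. Here $x$ ranges over real vectors in $\mathcal X$, $B$ over folds outside the state of $x$, and $w$ over real tags in $\mathcal X$. The signal is $0$ if there are no such numbers. The next lemma says that progress always produces a signal.

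**Lemma 4.3.** On $\mathcal E$, the following hold for every $\theta\in\mathcal C$.

1. If $|\langle Z_{c_k},\theta\rangle|\le\eta$ and $z_1(\mathcal X_k)<2\tau_1$, then $|\langle c_k,\theta\rangle|\le0.3\Delta_1$.
2. If $g=g_{kRj}$ is real, $|\langle Z_g,\theta\rangle|\le\eta$ and $z_2(\mathcal X_{kR})<2\tau_2$, then $|\langle g,\theta\rangle|\le0.3\Delta_2$.

*Proof.* Expand the inner product of the score with $\theta$. The watermarks of $x$ in a fold $B$ contribute $\pm b\langle\omega^{(h)}_{x,B},\theta\rangle$. So the tag halves and the watermarks of leaves and tags contribute at most $(m+1)Xz_h\le\Gamma z_h$ in total. Real level-$h$ detectors have at most $4\cdot2^KQX$ masks, each of norm at most $2$, and these contribute at most $\Gamma\tau_h$.

In $Z_g$, the only remaining term is $g$. Hence $|\langle g,\theta\rangle|\le3\Gamma\tau_2+\eta\le0.3\Delta_2$.

In $Z_{c_k}$, the remaining terms are
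$$\frac{c_k}{\rho^2}-\Big(b\sum_B\omega^{(1)}_{c_k,B}+\sum_{R\text{ real},\ j\le T}g_{kRj}\Big).$$
By (2), the bracket has squared norm at most $A+\xi MA^2\le4A$. Therefore
$$|\langle c_k,\theta\rangle|\le\rho^2\big(2\sqrt A+3\Gamma\tau_1+\eta\big)\le3\rho^2\sqrt A=0.3\Delta_1.\qquad∎$$

We now show that a switch selects only real states. At call $q$, a leaf or tag is *quiet* if it is not real or has age at least $q$. At a good query, (a) gives $|y(x)|\le4\eta$ for every quiet $x$ and every part.

**Lemma 4.4.** Let the $q$-th query be good. Suppose that $P\ge-\sigma_h$ on all labels and $P\le0$ on non-real labels. Then $\mathrm{Sw}_h(\mathcal X,P)$ has the following properties.

1. An option within $\eta$ of the maximum is off, or is idle with a real label, or is triggered by a real detector of a vector of age less than $q$. In the last case, every mask index within $\eta$ of attaining $D_d$ is at most $q$.
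2. If $z_h(\mathcal X)\ge2\tau_h$, the off option is more than $\eta$ below the maximum.
3. If all vectors in $\mathcal X$ are quiet and $P\le0$, the switch equals $0$.

*Proof.* Write $\tau=\tau_h$ and $\sigma=\sigma_h$. Condition (a) applies to every mask with $s\ge q$. So the index $s=q$ beats every larger index by at least $2\eta$, and
$$D_d\ge\tau\langle d,\theta\rangle-\tau^2\mathrm{cost}(d)-\sigma.\tag{3}$$
If $d$ is not real or belongs to a quiet vector, then (a) applies to all of its masks, and
$$D_d\le\tau\langle d,\theta\rangle-\tau^2\mathrm{cost}(d)-3\eta.\tag{4}$$

A detector of a quiet vector has $|\langle d,\theta\rangle|\le K\eta$, so $D_d\le-3\tau^2/4$. This proves claim 3. It also shows that such a detector loses by at least $\tau^2/4$ to the idle option with the same label. An idle option with a non-real label loses by at least $\tau^2/2$ to the off option.

For claim 1, it remains to consider a detector $d$ of a real vector $x$ with state $R$, whose label $R'$ is not real. Let $u=|R'\setminus R|/b$. For each fold $B$ outside $R$, let $\pi_B=|R'\cap B|/b$ and $\zeta_B=\pm\langle\omega^{(h)}_{x,B},\theta\rangle$, with the sign of $d$. By (a), (b) and (4),
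$$D_d\le\tau\Big(\sum_B\pi_B\zeta_B-\tau\varphi(u)\Big).$$
Form a random set $J$ of folds by including each $B$ independently with probability $\pi_B$. Then
$$\mathbb E\,\varphi(|J|)=\varphi\Big(\sum_B\pi_B\Big)-\frac1{4K}\sum_B\pi_B(1-\pi_B).$$
We have $\sum_B\pi_B\le u\le K$, and $\varphi'\ge1/2$ on $[0,K]$. Since $R'$ is not real, one of two cases holds:

- $R'$ contains a non-public type, so $u\ge\sum_B\pi_B+1/b$.
- Some $\pi_B$ is fractional, so $\pi_B(1-\pi_B)\ge1/(2b)$.

In either case $\mathbb E\,\varphi(|J|)\le\varphi(u)-1/(8m)$. Hence some $J$ satisfies
$$\tau\Big(\sum_{B\in J}\zeta_B-\tau\varphi(|J|)\Big)\ge D_d+\frac{\tau^2}{8m}=D_d+12.5\sigma.$$
If $J$ is empty, take the off option. Otherwise take the real detector of $x$ with the same sign and label $R\cup\bigcup J$. By (3) and $P\ge-\sigma$, this option has value at least $D_d+10\sigma$. The option of $d$ has value at most $D_d$, which proves claim 1.

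For claim 2, the signal supplies a real detector with $\langle d,\theta\rangle\ge2\tau$ and cost at most $1$. By (3), its option has value at least $\tau^2-2\sigma>\eta$. ∎

These two lemmas let us compare the actual and ideal answers.

**Lemma 4.5.** On $\mathcal E$, the actual and ideal answers to a good query are equal.

*Proof.* Let this be call $q$, and fix a part that enters the answer. We show that each inadmissible piece lies more than $\eta$ below $f_{i,a}(\theta)$. Slopes are at most $14\sqrt M$, so such a piece is inactive throughout the smoothing ball, and the lemma follows. It suffices to find one nested maximum in which the piece loses by more than $\eta$.

*Tags.* Tags with $s\ge q$ are quiet. So $s=q$ beats every larger index by at least $2\eta$, and $\mathrm{Tag}_{kRj}(R')\ge-14\eta Q\ge-\sigma_2$. Suppose that $R$ or $R'$ is not real, or that $j\ge q$. Then all of these tags are quiet, and $\mathrm{Tag}_{kRj}(R')$ equals $0$ if $i\in R'$ and lies in $[-14\eta,-6\eta]$ otherwise. In particular, Lemma 4.4 applies to every level-2 switch.

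*Gates.* The leaf with $j=q$ is quiet, so $\mathrm{Gate}_k(R)\ge-Q\Delta_2-4\eta\ge-\sigma_1$. If $R$ is not real, Lemma 4.4(3) gives $\mathrm{Gate}_k(R)\le0$. So Lemma 4.4 also applies to every level-1 switch.

Between any two indices $j\ge q$, the leaf terms differ by at most $8\eta$, and so do the switch terms. Thus $j=q$ beats every larger index by at least $\Delta_2-16\eta>\eta$. Together with Lemma 4.4(1), this excludes every piece that violates one of the first two admissibility conditions.

*Private calls.* Suppose this is the $t$-th private call. A private type lies in no real state, and (a) gives $|y(x)-\langle x,\theta\rangle|\le2\eta$. Two kinds of inadmissible piece remain.

The first takes the off option of a level-2 switch at a real leaf $g_{kRj}$ with $j>t$. If $z_2(\mathcal X_{kR})\ge2\tau_2$, Lemma 4.4(2) excludes it. Otherwise, (c) and Lemma 4.3(2) apply to both $g_{kRj}$ and $g_{kRt}$. The off option at index $t$ is then higher by at least $0.4\Delta_2-4\eta>\eta$.

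The second takes the off option of the level-1 switch at a stage $k\ge1$. If $z_1(\mathcal X_{k-1}\cup\mathcal X_k)\ge2\tau_1$, Lemma 4.4(2) excludes it. Otherwise, Lemma 4.3(1) applies to both $c_{k-1}$ and $c_k$. Stage $k-1$ is then higher by at least $0.4\Delta_1-4\eta-\sigma_1>\eta$. ∎

It remains to show that queries are good. We use privacy only for the watermarks of private types.

**Lemma 4.6.** Under the assumptions of Theorem 4.1, the following hold.

1. With probability at most $0.02$, $\mathcal E$ holds and some query of the actual run violates (a) for a watermark of a private type.
2. Fix types as in the definition of the ideal run. With probability at most $0.02$, $\mathcal E$ holds and either an ideal query violates one of the remaining conditions for being good, or the ideal output has $|\langle Z_{c_K},\hat\theta\rangle|>\eta$.

*Proof.* For claim 1, fix the public data and basic vectors satisfying $\mathcal E$. Suppose that $\theta\in\mathcal C$ has absolute inner product greater than $\eta$ with $u$ watermarks. Applying (2) to their signed sum gives $u^2\eta^2\le Mu+u^2\eta^2/2$, so $u\le2M/\eta^2$.

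A sequence of $Q$ queries therefore correlates in this way with at most $2QM/\eta^2$ types. If one private record is replaced by an independent copy, the queries become independent of its original type. By DP and a union bound over the records, the probability in claim 1 is at most
$$n\Big(\frac{2e^\varepsilon QM}{\eta^2N}+\delta\Big)\le0.02.$$

For claim 2, we use three independence facts about the ideal run.

- The $q$-th query is a function of the algorithm's coins and the items of age less than $q$. It is independent of every remaining vector in (a).
- The whole run, including its output, is independent of each $Z_{c_k}$.
- For $g=g_{kRj}$, stop the run just before it answers the $j$-th private call, if there is one. The stopped run is independent of $Z_g$, and it contains every query for which (c) concerns $g$.

By (1), the corresponding bounds fail with total probability at most $2(Q+1)(V+X)e^{-p\xi}$. This is at most $0.01$ when $C$ is large.

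For (b), fix a fold $B$. Permute its $bM$ parts, simultaneously in the watermarks of all real vectors. This preserves the law of the basic vectors and the event $\mathcal E$. It also leaves the ideal run unchanged, because public answers and real detectors are symmetric in the parts of a fold.

We may therefore apply a uniformly random permutation after the run. Then $\langle\omega^{(h)}_{x,i},\theta\rangle$ is the mean of $M$ values drawn without replacement from $bM$ fixed values, whose mean is $\langle\omega^{(h)}_{x,B},\theta\rangle$. By (2), the squares of these values sum to at most $M(1+bM\xi)\le2M$. The variance of the sample mean is thus at most $2/(bM)$.

Chebyshev's inequality and a union bound over queries, real vectors, levels and public types give failure probability at most
$$2QXm\cdot\frac{2}{bM\eta^2}\le0.01.\qquad∎$$

We now put the pieces together.

*Proof of Theorem 4.1.* Both $1/\xi$ and $M$ are polynomial in $2^KmQ$, and $\log V=O(m\log N)$. For large $C$, the event $\mathcal E$ therefore has probability at least $0.99$. The assumption on the sampled types fails with probability at most $m(m+n)/N\le0.01$.

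Run the actual and ideal algorithms with the same vectors, types and coins. With probability at least $0.94$, $\mathcal E$ holds, the types satisfy the assumption, and neither event of Lemma 4.6 occurs. In that case every query common to the two runs is good. By Lemma 4.5 and induction, the runs coincide. Their common output satisfies $|\langle Z_{c_K},\hat\theta\rangle|\le\eta$.

The only real state of stage $K$ contains every fold, and this stage has no tags. Hence $z_1(\mathcal X_K)=0$. Lemma 4.3(1) gives $|\langle c_K,\hat\theta\rangle|\le0.3\Delta_1$, and Lemma 4.2 gives excess risk at least $\alpha/64$.

By averaging, some fixed choice of basic vectors in $\mathcal E$ yields this excess risk with probability at least $0.9$. ∎

## 5 Upper Bounds

Two standard algorithms match Theorem 4.1, and each uses only one of the datasets.

**Proposition 5.1.** Let $\varepsilon\le1$, $0<\delta\le1/2$, $Q\ge m^2+T$ and $n\ge C'T\sqrt{p\log(1/\delta)}/\varepsilon$, where $C'$ is a large absolute constant. Some $(1,T,Q)$-algorithm has expected excess risk $O(1/\sqrt{m+T})$.

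*Proof.* Suppose $m\ge T$. The minimizer of $\Psi(\theta)+\|\theta\|^2/(2\sqrt m)$ over $\mathcal C$ has expected excess risk $O(1/\sqrt m)$ by stability [11]. Projected gradient descent for strongly convex Lipschitz objectives reaches objective error $O(m^{-3/2})$ in $m^2$ public calls. Its output is then within $O(1/\sqrt m)$ of that minimizer.

Suppose $T>m$. Run projected SGD on $T$ disjoint private minibatches, applying the Gaussian mechanism to each average gradient. The iterates are $(\varepsilon,\delta)$-DP. The assumption on $n$ makes the second moment of each noisy gradient $O(1)$, so the average iterate has expected excess risk $O(1/\sqrt T)$. ∎

The assumptions of Theorem 4.1 and Proposition 5.1 hold together for suitable polynomially large $p$ and $n$. For every constant $K$, the optimal risk in that range is $\Theta(1/\sqrt{m+T})$.

Finally, we justify the rate $1/\sqrt{mT}$ mentioned in the introduction. The argument is a standard control variate, in the spirit of gradient sliding [19].

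**Proposition 5.2.** Let $0<\nu\le1$ and suppose that $\|\nabla\Psi-\nabla\mathcal L\|\le\nu$ throughout $\mathcal C$. Suppose also that each private call provides a conditionally unbiased estimate of $\nabla\mathcal L$ with variance at most $\nu^2$. Then expected excess risk $O(\nu/\sqrt T)$ is attainable with at most $T$ private calls in expectation.

*Proof.* Run $\lfloor T/\nu^2\rfloor$ steps of projected SGD. At each step, with probability $\nu^2$, obtain a private estimate $\hat g$ and use the direction $\nabla\Psi+\nu^{-2}(\hat g-\nabla\Psi)$. Otherwise use $\nabla\Psi$. This direction is unbiased for $\nabla\mathcal L$ and has second moment at most $6$. The usual SGD bound gives the claim. ∎

At each fixed point, $\mathbb E\|\nabla\Psi-\nabla\mathcal L\|^2\le1/m$. Theorem 4.1 shows that, in high dimension, this pointwise accuracy cannot replace the uniform accuracy assumed in Proposition 5.2.
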